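\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[nocompress]{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\snr}{SNR}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\newcommand{\lam}{\lambda_{\gamma,k}}
\newcommand{\Lg}{\mathbf{L}_{\gamma}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\tb}{\tilde{\mathbf{b}}}
\newcommand{\tf}{\tilde{\mathbf{f}}}

\begin{document}

\title{A Short Proof of the Stiffness Bound for Graph-Aware Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Graph-aware diffusion corrupts a graph signal by a noisy heat flow and generates
samples by reversing it. K~B, Rozada, Marques, Isufi and Rad proved that, when all
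graph frequencies are held at one signal-to-noise ratio (SNR), the stiffness of the
reverse SDE is at most logarithmic in the condition number of the shifted
Laplacian. Their proof solves for the schedule, differentiates it, and substitutes
the resulting formulas into the reverse drift. We give a proof that needs none of
these formulas. The heat drift damps signal and noise alike, so the slope of the
log-SNR is the relative rate at which fresh noise is injected. This rate dominates
both coefficients of the reverse drift, and the bound follows. The proof keeps the
original constants, allows repeated eigenvalues, and applies to every continuous
schedule.
\end{abstract}
}

\maketitle

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

\IEEEPARstart{D}{iffusion} models draw samples by integrating a stochastic
differential equation (SDE) backwards in time~\cite{ho,song}. The stiffness of this
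SDE, measured by the norm of the Jacobian of its drift, indicates how short the
steps of an explicit solver must be. For signals on a graph, graph-aware diffusion
(GAD) builds the forward process from a shifted Laplacian $\Lg$~\cite{rozada}, and
the stiffness can then inherit the conditioning of $\Lg$.

K~B \emph{et al.}~\cite{gad} address this with Mode-Adaptive SNR Scheduling (MASS),
under which every graph frequency follows one target SNR $r_t$. Their main
guarantee~\cite[Thm.~2]{gad} bounds the stiffness by $M(1+B)$, where $M$ is the
largest slope of $\log r_t$ and $B$ measures the sensitivity of the denoiser. For a
log-linear target, this is logarithmic in the condition number $\cond(\Lg)$. Their
proof computes the MASS rates and attenuations in closed form and finds that the
eigenvalues cancel when the two are combined.

We show that this computation can be skipped, because the cancellation takes place
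for every schedule. The heat drift shrinks the signal and the accumulated noise by
the same factor, so only newly injected noise lowers the SNR. The ratio of the
injection rate to the accumulated noise is therefore the magnitude of the log-SNR
slope. The same ratio multiplies the denoiser in the reverse drift, by the
definition of that drift. We make the following contributions.

\begin{itemize}
\item[\textbf{C1}] \textbf{A schedule-free proof} (Section~\ref{sec:stiffness}).
We prove both parts of~\cite[Thm.~2]{gad} from one identity and one inequality. The
bound $M(1+B)$ holds for all continuous diffusion rates, and the eigenvalues need
not be distinct.

\item[\textbf{C2}] \textbf{Consequences for scheduling}
(Section~\ref{sec:consequences}).
We recover the MASS rates and the linear lower bound for a shared rate. We also show
that the logarithm is needed for MASS, and that it disappears if the log-SNRs only
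have to be parallel.
\end{itemize}

\section{Context and Background}

\subsection{Related Work}

We discuss the existing proof, the log-SNR calculus on which ours rests, and other
frequency-dependent schedules. To our knowledge, the only proof of the stiffness
bound is that of~\cite{gad}. It solves the SNR constraint, differentiates the
solution, and derives the attenuation under MASS. It then eliminates the noise
variance from the drift, factors out a gain, and evaluates this gain with the
preceding formulas. That proof is elementary, and our simplification consists in
removing these steps. The closing triangle inequality and the evaluation of the
log-linear slope are essentially those of~\cite{gad}. Table~\ref{tab:proofs}
compares the two arguments.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of the stiffness bound.}
\label{tab:proofs}
\begin{tabular}{lcc}
\toprule
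Ingredient & Proof in~\cite{gad} & This proof\\
\midrule
Closed-form MASS rate & used & --\\
Closed-form MASS attenuation & used & --\\
Drift with the noise variance eliminated & used & --\\
Balance equations~\eqref{eq:balance} & -- & used\\
Triangle inequality, log-linear slope & used & used\\
\midrule
Schedules covered & MASS & all continuous\\
\bottomrule
\end{tabular}
\end{table}

The identity that replaces these steps is not new. For isotropic diffusion, Lu
\emph{et al.}~\cite[Sec.~3.1]{dpm}, building on Kingma \emph{et al.}~\cite{vdm},
express the squared diffusion coefficient through the noise variance and the log-SNR
slope, and~\cite{dpmpp} writes the reverse SDE in log-SNR time. These works use the
identity to construct solvers. We apply it to each graph frequency to bound the
stiffness, and we prove it in one line.

Schedules that vary across components appear in~\cite{mulan,gud}, and equal SNR
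across Fourier modes in~\cite{falck}. On graphs, Li and Tenbrinck~\cite{grcd} give
each mode its own clock and use the fact that the attenuation cancels from the SNR.
Uslu \emph{et al.}~\cite{colored} note that the prior variance cancels from the
reverse drift. For stochastic interpolants with Gaussian targets, suitable schedules
are known to make the Lipschitz constant of the drift logarithmic in the
eigenvalues~\cite{lipschitz,scale}. None of these results is used in our proofs.

\subsection{Preliminaries}

We adopt the model of~\cite{gad} and restate all that we need from it.

\smallskip
\noindent\textbf{Graph frequencies.}
Let $\mathbf{L}$ be the Laplacian of an undirected graph with $n$ nodes and
nonnegative weights. Its eigenvalues $0=\lambda_0\leq\dots\leq\lambda_{n-1}$ are the
graph frequencies. We fix any orthonormal eigenbasis $\mathbf{V}$ and work in the
coordinates $\tx=\mathbf{V}^{\top}\mathbf{x}$. For a shift $\gamma>0$, the matrix
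$\Lg=\mathbf{L}+\gamma\mathbf{I}$ has eigenvalues $\lam=\lambda_k+\gamma$, and
$\cond(\Lg)=\lambda_{\gamma,n-1}/\gamma$.

\smallskip
\noindent\textbf{Forward process.}
Let $\sigma>0$, and let $c_{t,k}\geq0$ be diffusion rates whose integrals
$\bar c_{t,k}=\int_0^tc_{s,k}\,ds$ are positive and finite for $t\in(0,T]$. Driven
by independent Brownian motions, the coefficients follow
\begin{equation*}
d\tilde x_{t,k}=-c_{t,k}\lam\tilde x_{t,k}\,dt
+\sqrt{2c_{t,k}}\,\sigma\,d\tilde w_{t,k}.
\end{equation*}
Thus $\tilde x_{t,k}$ is $a_{t,k}\tilde x_{0,k}$ plus independent centered Gaussian
noise of variance $\nu_{t,k}$, where
\begin{equation}
a_{t,k}=e^{-\lam\bar c_{t,k}},\qquad
\nu_{t,k}=\frac{\sigma^2}{\lam}\bigl(1-a_{t,k}^2\bigr)>0.
\label{eq:channel}
\end{equation}
For continuous rates, these satisfy the usual balance equations for the signal and
the noise,
\begin{equation}
\begin{aligned}
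\tfrac{d}{dt}a_{t,k}^2&=-2c_{t,k}\lam\,a_{t,k}^2,\\
\tfrac{d}{dt}\nu_{t,k}&=-2c_{t,k}\lam\,\nu_{t,k}+2\sigma^2c_{t,k},
\end{aligned}
\label{eq:balance}
\end{equation}
as differentiation of \eqref{eq:channel} confirms. With the clean power
$p_k=\mathbb{E}[\tilde x_{0,k}^2]<\infty$, we define the SNR and the power ratio by
\begin{equation*}
\snr_{t,k}=\frac{a_{t,k}^2p_k}{\nu_{t,k}},\qquad
g_k=\frac{\lam p_k}{\sigma^2},
\end{equation*}
and we write $g_{\max}$ and $g_{\min}$ for the extreme values of $g_k$.

\smallskip
\noindent\textbf{Reverse process.}
Let $\tf(\tx,t)$ be a denoiser, possibly nonlinear, with components $\tilde f_k$.
The drift $\tb_t$ of the learned reverse SDE~\cite{song,gad} is the forward drift
minus $2\sigma^2c_{t,k}$ times the plug-in score,
\begin{equation}
\tilde b_{t,k}(\tx)=-c_{t,k}\lam\tilde x_k
-2\sigma^2c_{t,k}\,\frac{a_{t,k}\tilde f_k(\tx,t)-\tilde x_k}{\nu_{t,k}}.
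\label{eq:drift}
\end{equation}
Sampling runs on $[t_0,T]$ with $0<t_0<T$. Given nonempty sets $\mathcal{R}_t$ that
contain the states of the sampler, the reverse-time stiffness is
\begin{equation*}
L_S=\sup_{t\in[t_0,T]}\ \sup_{\tx\in\mathcal{R}_t}
\bigl\|\nabla_{\tx}\tb_t(\tx)\bigr\|_2 .
\end{equation*}

\smallskip
\noindent\textbf{MASS.}
A \emph{target} is a positive, nonincreasing, continuously differentiable function
$r_t$ on $(0,T]$ that tends to infinity as $t\to0^+$. When all $p_k>0$, the MASS
rates are the continuous rates for which
\begin{equation}
\snr_{t,k}=r_t\qquad\text{for all $k$ and all $t\in(0,T]$}.
\label{eq:mass}
\end{equation}
Proposition~\ref{prop:rates} below checks that they exist and agree with the closed
form in~\cite{gad}.

\section{Stiffness of the Reverse Process}
\label{sec:stiffness}

In this section, we bound $L_S$ without specifying the diffusion rates. The proof is
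in Appendix~\ref{app:main}. We make the same assumption on the denoiser
as~\cite[Assumption~3]{gad}, with $\mathbf{a}_t=(a_{t,k})_k$.

\begin{assumption}[Bounded attenuated Jacobian]
\label{ass:B}
For some $B<\infty$, we have $\|\diag(\mathbf{a}_t)\nabla_{\tx}\tf(\tx,t)\|_2\leq B$
whenever $t\in[t_0,T]$ and $\tx\in\mathcal{R}_t$.
\end{assumption}

We call $m_{t,k}=2\sigma^2c_{t,k}/\nu_{t,k}$ the \emph{relative injection rate}. It
is the factor that already appears in \eqref{eq:drift}, which reads
\begin{equation}
\tilde b_{t,k}=(m_{t,k}-c_{t,k}\lam)\,\tilde x_k-m_{t,k}\,a_{t,k}\tilde f_k .
\label{eq:two}
\end{equation}
The next theorem holds because both coefficients in \eqref{eq:two} lie between zero
and the magnitude of the log-SNR slope.

\begin{theorem}[Stiffness bound]
\label{thm:main}
Let Assumption~\ref{ass:B} hold, let $p_k>0$ for all $k$, and let the diffusion
rates be continuous. Then,
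\begin{equation}
L_S\leq M(1+B),\quad
M=\sup_{t\in[t_0,T]}\max_k\Bigl|\frac{d}{dt}\log\snr_{t,k}\Bigr|.
\label{eq:general}
\end{equation}
In particular, \eqref{eq:general} holds under MASS with
$M=\sup_{t\in[t_0,T]}|d\log r_t/dt|$.

Suppose further, under MASS, that $\log r_t$ is affine on $[t_0,T]$, that
\begin{equation}
\frac{r_{t_0}}{r_T}=\Bigl(\frac{1-\delta}{\delta}\Bigr)^{2}\frac{g_{\max}}{g_{\min}}
\label{eq:span}
\end{equation}
for some $\delta\in(0,1/2)$, and that $\max_kp_k\leq\kappa\min_kp_k$. Then,
\begin{equation}
L_S\leq\frac{1+B}{T-t_0}
\Bigl[2\log\frac{1-\delta}{\delta}+\log\kappa+\log\cond(\Lg)\Bigr].
\label{eq:explicit}
\end{equation}
\end{theorem}

\noindent
The statements about MASS are those of~\cite[Thm.~2]{gad}, without its hypothesis of
distinct eigenvalues. Condition \eqref{eq:span} is the span of the target prescribed
there when both attenuation tolerances equal $\delta$. The proof uses MASS only
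through its defining property \eqref{eq:mass}.

\section{Consequences for Scheduling}
\label{sec:consequences}

In this section, we complete the comparison of schedules made in~\cite{gad} and
examine where the logarithm comes from. Proofs are in Appendix~\ref{app:rest}.

\subsection{MASS Diffusion Rates}

The following proposition recovers~\cite[Thm.~1]{gad}. It concerns one graph
frequency at a time, so it also permits a different target at each frequency.

\begin{proposition}[Rates for a given target]
\label{prop:rates}
Let $p_k>0$, and let $r_t$ be a target. Then, $\snr_{t,k}=r_t$ on $(0,T]$ if and
only if
\begin{equation}
\bar c_{t,k}=\frac{1}{2\lam}\log\Bigl(1+\frac{g_k}{r_t}\Bigr).
\label{eq:cbar}
\end{equation}
This function is positive and nondecreasing, tends to zero as $t\to0^+$, and is the
integral of the continuous rate
\begin{equation}
c_{t,k}=-\frac{1}{2\lam}\,\frac{g_k}{r_t+g_k}\,\frac{d}{dt}\log r_t\geq0 .
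\label{eq:rate}
\end{equation}
\end{proposition}

\noindent\textbf{Sharpness.}
Consider the setting of \eqref{eq:explicit} with
$r_{t_0}=g_{\max}(1-\delta)/\delta$, and take the denoiser
$\tilde f_k=-B\tilde x_k/a_{t,k}$, which satisfies Assumption~\ref{ass:B}. By
\eqref{eq:two}, the Jacobian of the drift is diagonal with entries
$m_{t,k}(1+B)-c_{t,k}\lam$. Here $m_{t,k}=M$ by \eqref{eq:slope} below, and
$c_{t,k}\lam=m_{t,k}(1-a_{t,k}^2)/2$ by \eqref{eq:channel}. At $t=t_0$, we have
$a_{t,k}^2/(1-a_{t,k}^2)=r_{t_0}/g_k\geq(1-\delta)/\delta$, so
$1-a_{t,k}^2\leq\delta$ and
\begin{equation*}
L_S\geq M(1+B-\delta/2).
\end{equation*}
If all $p_k$ are equal, then $g_{\max}/g_{\min}=\cond(\Lg)$. Hence
\eqref{eq:explicit} with $\kappa=1$ is attained up to replacing $1+B$ by
$1+B-\delta/2$.

\subsection{Other Diffusion Rates}

\noindent\textbf{Shared rate.}
Suppose that the clean signal is centered and graph stationary, i.e., the
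$\tilde x_{0,k}$ are uncorrelated. The linear denoiser with the least mean squared
error is then
\begin{equation}
\tilde f_k=h_{t,k}\tilde x_k,\qquad
h_{t,k}=\frac{a_{t,k}p_k}{a_{t,k}^2p_k+\nu_{t,k}},
\label{eq:wiener}
\end{equation}
because its residual $\tilde x_{0,k}-h_{t,k}\tilde x_{t,k}$ is uncorrelated with
every $\tilde x_{t,j}$. For this denoiser, \eqref{eq:two} also gives the lower bound
of~\cite[Prop.~5]{gad}.

\begin{proposition}[Lower bound for a shared rate]
\label{prop:shared}
Let $c_{t,k}=c_t$ for all $k$, with $c_t$ nondecreasing. Let
$a_{T,0}^2\leq\delta$ for some $\delta\in(0,1)$, and let $\snr_{T,n-1}\leq1/3$.
Then, the denoiser \eqref{eq:wiener} yields
\begin{equation*}
L_S\geq\frac{\log(1/\delta)}{4T}\cond(\Lg).
\end{equation*}
\end{proposition}

\noindent\textbf{Equal attenuation.}
Theorem~\ref{thm:main} sees the slopes of the log-SNRs and not their levels. It
therefore applies to variance-preserving diffusion with graph-colored noise, which
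corresponds to the flat clock of~\cite{colored}.

\begin{corollary}[A bound free of the condition number]
\label{cor:flat}
Let $p_k>0$ for all $k$, and let $\delta\in(0,1/2)$. Then, there are continuous
rates with $a_{t_0,k}^2=1-\delta$ and $a_{T,k}^2=\delta$ for all $k$ under which
every denoiser satisfying Assumption~\ref{ass:B} has
\begin{equation*}
L_S\leq\frac{2(1+B)}{T-t_0}\log\frac{1-\delta}{\delta}.
\end{equation*}
\end{corollary}

\noindent
The last two terms in \eqref{eq:explicit} are thus the cost of making the SNRs
equal. The constant $B$ of a trained denoiser may change with the schedule, but
$B=1$ is valid for \eqref{eq:wiener} under every schedule.

\section{Conclusion}

We have proved the MASS stiffness bound without computing the MASS schedule. The
log-SNR slope is the relative injection rate, up to sign, and this rate controls the
whole reverse drift. The argument covers all continuous diffusion rates with the
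original constants. As in~\cite{gad}, the sensitivity $B$ is an assumption, and
bounding it for trained networks is a separate question.

\appendices

\section{Proof for Stiffness of the Reverse Process}
\label{app:main}

When $t$ and $k$ are fixed, we drop these indices and write $\lambda$ for $\lam$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\emph{General bound.}
Fix $t\in[t_0,T]$ and $k$. The two damping terms in \eqref{eq:balance} cancel in
\begin{equation}
-\frac{d}{dt}\log\snr=\frac{d}{dt}\log\nu-\frac{d}{dt}\log a^2
=\frac{2\sigma^2c}{\nu}=m,
\label{eq:slope}
\end{equation}
so $m\leq M$. Since $\nu\leq\sigma^2/\lambda$, we also have
\begin{equation}
m\geq2c\lambda\geq0 .
\label{eq:dominate}
\end{equation}
Both $m-c\lambda$ and $m$ therefore lie in $[0,M]$. By \eqref{eq:two} and
Assumption~\ref{ass:B}, the Jacobian
\begin{equation*}
\diag(m_{t,k}-c_{t,k}\lam)_k-\diag(m_{t,k})_k\,\diag(\mathbf{a}_t)\nabla_{\tx}\tf
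\end{equation*}
has norm at most $M+MB$ on $\mathcal{R}_t$, which is \eqref{eq:general}.

\smallskip
\noindent\emph{Log-linear target.}
Here $M=\log(r_{t_0}/r_T)/(T-t_0)$. Insert \eqref{eq:span} and use
$g_j/g_k=(p_j/p_k)(\lambda_{\gamma,j}/\lam)\leq\kappa\cond(\Lg)$ to obtain
\eqref{eq:explicit}.
\end{proof}

\section{Proofs for Consequences for Scheduling}
\label{app:rest}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rates}}]
By \eqref{eq:channel}, $\snr=g/(e^{2\lambda\bar c}-1)$. The equation $\snr=r$ thus
reads $e^{2\lambda\bar c}=1+g/r$, which is \eqref{eq:cbar}. The sign, monotonicity,
limit and continuous differentiability of $\bar c$ follow from those of $r$, and its
derivative is \eqref{eq:rate}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:shared}}]
Take $t=T$ and $k=n-1$, where $ah=\snr/(1+\snr)\leq1/4$. The Jacobian of
\eqref{eq:two} is diagonal, and \eqref{eq:dominate}, which does not require
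continuity, gives
\begin{equation*}
L_S\geq m-c\lambda-mah\geq\tfrac34m-c\lambda\geq\tfrac12c_T\lambda_{\gamma,n-1}.
\end{equation*}
Monotonicity of the rate and $a_{T,0}^2\leq\delta$ give
$Tc_T\geq\bar c_{T,0}\geq\log(1/\delta)/(2\gamma)$, and the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:flat}}]
Choose a target $\varrho_t$ whose logarithm is affine on $[t_0,T]$, with
$\varrho_{t_0}=1/\varrho_T=(1-\delta)/\delta$. Apply Proposition~\ref{prop:rates} at
each $k$ to the target $g_k\varrho_t$. Then $a_{t,k}^2=\varrho_t/(1+\varrho_t)$,
which has the stated values at $t_0$ and $T$. Every $\log\snr_{t,k}$ has slope
$-2\log((1-\delta)/\delta)/(T-t_0)$ on $[t_0,T]$, and \eqref{eq:general} gives the
bound.
\end{proof}

\end{document}
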